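\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bQ}{\overline{\mathbb{Q}}}
\newcommand{\Qb}{\mathbb{Q}^{\mathfrak{b}}}
\newcommand{\bW}{\overline{W}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Kullback--Leibler Barycentre Theorem\\ for Diffusions}
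\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Jaimungal and Pesenti that gives the drift and the value function of the Kullback--Leibler barycentre of diffusion models with a common volatility. As in their theorem, the models have Lipschitz coefficients and satisfy a Novikov condition, the candidate value function is smooth, and the candidate drift meets integrability conditions. We prove the theorem by taking the expectation of one pathwise identity between log-likelihood ratios. The proof uses no partial differential equation, no verification argument, and no variational formula. It gives uniqueness and the Radon--Nikodym derivative at the same time, and it does not need the quadratic growth hypothesis of the original statement. Under the corresponding hypotheses, we also prove the version with expectation constraints.
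\end{abstract}

\noindent\textbf{Key words.} Kullback--Leibler, Barycentre, Model Combination, Logarithmic Pool, Stochastic Exponential

\section{Introduction}

An agent who is handed several models of the same quantity may prefer to merge them rather than to pick one. A classical rule is to take the model whose weighted Kullback--Leibler (KL) divergence to the given ones is smallest. The result is the logarithmic pool, that is, the normalised geometric mean of the densities; see e.g., \cite{Heskes,Abbas}, and \cite[Proposition 3.1]{Vecer} for a statement on a general measurable space.

For diffusion models one also wants the dynamics of the merged model. Jaimungal and Pesenti \cite{JP} obtain them by stochastic control. Under smoothness, growth, and integrability hypotheses, they show that the value function $L$ is minus the logarithm of an explicit expectation, and that the optimal drift is $\bmu-\Sigma\nabla_xL$, where $\bmu$ is the average drift and $\Sigma$ the common covariance matrix \cite[Theorem 3.2]{JP}. Their proof passes from the Feynman--Kac equation to a Hamilton--Jacobi--Bellman equation, and then verifies optimality by Dynkin's formula, localisation, and dominated convergence. A separate It\^o computation gives the Radon--Nikodym (RN) derivative, and convexity gives uniqueness. The extension to an agent with beliefs \cite[Theorem 4.2]{JP} is stated with the proof omitted.

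The closest work to ours, and the shortest route that we know, is that of Chertkov \cite[Sections 3.3 and 3.5, Appendix B]{Chertkov}; see \cite[Section 2 and Remark 3.13]{BK} for the underlying method in entropy weighted control. That route (i) multiplies the experts' Girsanov densities, (ii) invokes the Feynman--Kac equation, (iii) uses the equation to cancel the $\dd t$-terms in It\^o's formula, which identifies a Doob transform, and (iv) appeals to the Gibbs variational formula. It yields the optimal law and its drift. To reach the value function of \cite{JP} one must add (v) the formula that equates entropy with expected quadratic cost, in conditional form.

Here, we keep (i) and (v), delete (ii) and (iv), and need only the Brownian term in (iii). Two observations allow this. First, a positive continuous martingale is determined by its initial value and the martingale part of its logarithm. Thus the $\dd t$-terms need not be computed, and neither a time derivative nor a second derivative of $L$ is ever written down. Second, formula (v), which is needed in any case, already proves optimality. Applied to both sides of the pathwise identity \eqref{eq:path} below, it shows that the cost of a drift exceeds $L$ by half its expected squared distance to the candidate drift. We prove (v) in a few lines, infinite values included. With beliefs, one further paragraph treats the competing drifts under which the constraint terms are not integrable.

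The ingredients are classical, and our contribution is the shorter assembly. The entropy formula, and the idea of reading a drift from a density martingale, go back to F\"ollmer \cite{Follmer}; see also \cite{Lehec} and \cite[Section 3.1]{BK}. The martingale that we use appears in \cite[proof of Proposition 3.3]{JP} and in \cite{Chertkov}. Geometric means of density processes belong to the theory of Hellinger processes \cite{DSV}. At time zero, the expectation of \eqref{eq:path} is the usual pooling identity, of the kind studied by Csisz\'ar \cite{Csiszar}. At the optimal drift, \eqref{eq:path} is the zero variance property of path integral control \cite{TK}.

Section~\ref{sec:setting} sets up the problem and proves the entropy formula. Section~\ref{sec:pure} proves the barycentre theorem (Theorem~\ref{thm:pure}). Section~\ref{sec:beliefs} adds the agent's beliefs (Theorem~\ref{thm:beliefs}) and deduces the solution of the constrained problem.

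\section{The Kullback--Leibler barycentre problem}\label{sec:setting}

This section recalls the setting of \cite{JP} and proves the only lemma that we need.

\subsection{Experts' models and agent's problem}

Let $(\Omega,\F,(\F_t)_{t\in[0,T]},\P)$ carry the augmented filtration of a $d$-dimensional Brownian motion, with $\F=\F_T$. Expert $k\in\{1,\dots,K\}$ has a model $\P^{(k)}\sim\P$, under which the $\R^d$-valued process $X$ satisfies
\[
\dd X_t=\mu^{(k)}(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W^{(k)}_t,\qquad X_0=x_0,
\]
for a $\P^{(k)}$-Brownian motion $W^{(k)}$. The coefficients are Borel and the $d\times d$ matrix $\sigma$ is invertible. The weights $\pi_k\ge0$ sum to one, and experts of weight zero are left out of all sums. Set
\[
\Sigma:=\sigma\sigma^\intercal,\qquad
\bmu:=\sum_k\pi_k\,\mu^{(k)},\qquad
\gamma^{(k)}:=\sigma^{-1}(\mu^{(k)}-\bmu),\qquad
\varsigma:=\tfrac12\sum_k\pi_k\,|\gamma^{(k)}|^2 .
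\]
We write $\sigma_t$ for $\sigma(t,X_t)$, and likewise for other functions, and $\mcE(N):=\exp(N-\frac12\langle N\rangle)$. The two standing assumptions are those of \cite{JP}.

\begin{assumption}[Coefficients]\label{asm:coef}
The functions $\mu^{(k)}$ and $\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $t$.
\end{assumption}

\begin{assumption}[Compatibility]\label{asm:comp}
For each $k$, $\E^{\P^{(k)}}\big[\exp\big(\frac12\int_0^T|\gamma^{(k)}_u|^2\,\dd u\big)\big]<\infty$.
\end{assumption}

As in \cite{JP}, the reference measure is the average drift measure $\bQ$, whose density with respect to each $\P^{(k)}$ is $\mcE(-\int\gamma^{(k)}\cdot\dd W^{(k)})_T$. The process $\bW:=W^{(k)}+\int\gamma^{(k)}\,\dd u$ is a $\bQ$-Brownian motion, the same for all $k$, and
\begin{equation}\label{eq:sde}
\dd X_t=\bmu_t\,\dd t+\sigma_t\,\dd\bW_t .
\end{equation}
For a progressively measurable $\R^d$-valued process $\theta$, put
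\[
\lambda^\theta:=\sigma^{-1}(\bmu-\theta),\qquad
Z^\theta:=\mcE\Big(-\int\lambda^\theta\cdot\dd\bW\Big).
\]
Let $\mcD$ be the set of $\theta$ for which $\int_0^T|\lambda^\theta_u|^2\,\dd u<\infty$ a.s.\ and $Z^\theta$ is a $\bQ$-martingale. For $\theta\in\mcD$ define $\dd\Q[\theta]:=Z^\theta_T\,\dd\bQ$. By Girsanov's theorem, $W^\theta:=\bW+\int\lambda^\theta\,\dd u$ is a $\Q[\theta]$-Brownian motion, so $X$ has drift $\theta$ under $\Q[\theta]$. The set $\A$ of admissible drifts consists of those $\theta$ with
\begin{equation}\label{eq:adm}
\E^{\bQ}\Big[e^{\frac12\int_0^T|\lambda^\theta_u|^2\,\dd u}\Big]<\infty
\qquad\text{and}\qquad
\E^{\Q[\theta]}\Big[\sup_{t\le T}|X_t|^2\Big]<\infty ,
\end{equation}
where the first condition ensures $\theta\in\mcD$ by Novikov's criterion.

Inverting the density that defines $\bQ$ shows that $\mu^{(k)}\in\mcD$ and $\Q[\mu^{(k)}]=\P^{(k)}$, with density process $Z^{(k)}:=\mcE(\int\gamma^{(k)}\cdot\dd\bW)$. Since $\sum_k\pi_k\gamma^{(k)}=0$,
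\begin{equation}\label{eq:mean}
\sum_k\pi_k\log Z^{(k)}_t=-\int_0^t\varsigma_u\,\dd u .
\end{equation}

The agent's beliefs are given by real Borel functions $g$ and $f$, with $\int_0^T|g_u|\,\dd u<\infty$ a.s. With $\mcH[\Q\,\|\,\Q']:=\E^\Q[\log(\dd\Q/\dd\Q')]$, the agent's problem is
\begin{equation}\label{opt:P}\tag{P}
\inf_{\theta\in\A}\ \sum_k\pi_k\,\mcH\big[\Q[\theta]\,\|\,\P^{(k)}\big]
\quad\text{subject to}\quad
\E^{\Q[\theta]}\Big[\int_0^Tg_u\,\dd u\Big]=\E^{\Q[\theta]}[f(X_T)]=0 .
\end{equation}

\subsection{Value function}

For $\theta,\vartheta\in\mcD$, define the quadratic cost and the log-likelihood ratio over $[t,T]$ by
\[
D_t(\theta,\vartheta):=\tfrac12\int_t^T|\sigma_u^{-1}(\theta_u-\vartheta_u)|^2\,\dd u,
\qquad
\ell_t(\theta,\vartheta):=\log\frac{Z^\theta_T}{Z^\theta_t}-\log\frac{Z^\vartheta_T}{Z^\vartheta_t}.
\]
Substituting $\dd\bW=\dd W^\theta-\lambda^\theta\,\dd u$ gives
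\begin{equation}\label{eq:ell}
\ell_t(\theta,\vartheta)=\int_t^T\sigma_u^{-1}(\theta_u-\vartheta_u)\cdot\dd W^\theta_u+D_t(\theta,\vartheta).
\end{equation}
For a multiplier $\eta=(\eta_0,\eta_1)\in\R^2$, the Lagrangian of \cite{JP} is
\[
L_\eta[\theta](t,x):=\E^{\Q[\theta]}_{t,x}\Big[\sum_k\pi_k\,D_t(\theta,\mu^{(k)})+G^\eta_t\Big],
\qquad
G^\eta_t:=\eta_0\int_t^Tg_u\,\dd u+\eta_1f(X_T),
\]
and the value function is its infimum over $\theta\in\A$.

As in \cite{JP}, $\E_{t,x}$ is expectation conditional on $X_t=x$. Relations between such expectations, including the infimum, are therefore understood for every $t$ and up to null sets of the law of $X_t$, which are the same for all our measures. Under $\bQ$ we use the version obtained by starting \eqref{eq:sde} at $(t,x)$. The initial point plays no role in the proofs. Thus, if the problem and its hypotheses are instead posed afresh from any given $(t,x)$, the results hold at that point.

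Besides It\^o's formula, the proofs use three textbook facts; see e.g., \cite{RY}.
\begin{itemize}
\item[(a)] The solution of \eqref{eq:sde} is Markov: $\E^{\bQ}[\Phi\,|\,\F_t]=\E^{\bQ}_{t,X_t}[\Phi]$ for every measurable functional $\Phi\ge0$ of $(X_u)_{u\in[t,T]}$.
\item[(b)] A strictly positive continuous martingale $M$ equals $M_0\,\mcE(N)$, where $N=\int\dd M/M$ is the local martingale part of $\log M$.
\item[(c)] A continuous local martingale $N$ with $N_0=0$ satisfies $\E[\mcE(N)_T]\le1$. It is a martingale if $\E[\langle N\rangle_T]<\infty$.
\end{itemize}

\begin{lemma}[Entropy Formula]\label{lem:entropy}
Let $\theta,\vartheta\in\mcD$. The negative part of $\ell_t(\theta,\vartheta)$ is $\Q[\theta]$-integrable, and
\[
\E^{\Q[\theta]}_{t,x}[\ell_t(\theta,\vartheta)]=\E^{\Q[\theta]}_{t,x}[D_t(\theta,\vartheta)]\in[0,\infty].
\]
In particular, $\mcH\big[\Q[\theta]\,\|\,\Q[\vartheta]\big]=\E^{\Q[\theta]}[D_0(\theta,\vartheta)]$.
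\end{lemma}

\begin{proof}
Fix $B\in\F_t$ and let $N:=\int\mathbf 1_B\mathbf 1_{\{u>t\}}\,\sigma_u^{-1}(\theta_u-\vartheta_u)\cdot\dd W^\theta_u$. By \eqref{eq:ell}, $\mathbf 1_B\,\ell_t=N_T+\frac12\langle N\rangle_T$ and $\mathbf 1_B\,D_t=\frac12\langle N\rangle_T$. It suffices to show that these have the same $\Q[\theta]$-mean. From $\log y\le y$,
\[
N_T+\tfrac12\langle N\rangle_T
=\tfrac14\langle N\rangle_T-2\log\mcE(-\tfrac12N)_T
\ \ge\ \tfrac14\langle N\rangle_T-2\,\mcE(-\tfrac12N)_T .
\]
The last term is integrable by (c). Hence the left side has integrable negative part, and has infinite mean if $\langle N\rangle_T$ does. If $\langle N\rangle_T$ has finite mean, then $N_T$ has mean zero by (c).
\end{proof}

\section{The pure barycentre}\label{sec:pure}

We first take $\eta=0$. A barycentre is a measure $\Q[\theta]$ that solves \eqref{opt:P} with the constraints removed. Write $\mcC:=C^{1,2}([0,T)\times\R^d;\R)\cap C^0([0,T]\times\R^d;\R)$. The following statement contains Theorem 3.2 and Proposition 3.3 of \cite{JP}.

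\begin{theorem}[Drift, Density, and Value of the Barycentre]\label{thm:pure}
Let Assumptions \ref{asm:coef} and \ref{asm:comp} hold, and suppose that
\[
L_0(t,x):=-\log\E^{\bQ}_{t,x}\Big[e^{-\int_t^T\varsigma_u\,\dd u}\Big]
\]
belongs to $\mcC$. Then the process $\theta_{0,t}:=\bmu_t-\Sigma_t\nabla_xL_0(t,X_t)$, $t<T$, lies in $\mcD$,
\begin{equation}\label{eq:rn}
\frac{\dd\Q[\theta_0]}{\dd\bQ}=\frac{e^{-\int_0^T\varsigma_u\,\dd u}}{\E^{\bQ}\big[e^{-\int_0^T\varsigma_u\,\dd u}\big]}\,,
\end{equation}
and, for every $\theta\in\mcD$,
\begin{equation}\label{eq:gap}
L_0[\theta](t,x)=L_0(t,x)+\E^{\Q[\theta]}_{t,x}\big[D_t(\theta,\theta_0)\big].
\end{equation}
If, moreover, $\theta_0$ satisfies \eqref{eq:adm}, then $\theta_0$ is admissible and optimal, $L_0$ is the value function, and $\Q[\theta_0]$ is the unique barycentre.
\end{theorem}

\begin{proof}
By (a),
\[
M_t:=\exp\Big(-\int_0^t\varsigma_u\,\dd u-L_0(t,X_t)\Big)=\E^{\bQ}\Big[e^{-\int_0^T\varsigma_u\,\dd u}\,\Big|\,\F_t\Big]
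\]
is a $\bQ$-martingale, and it is strictly positive and continuous on $[0,T]$. By It\^o's formula, the local martingale part $N$ of $\log M$ equals $-\int\sigma^\intercal\nabla_xL_0\cdot\dd\bW=-\int\lambda^{\theta_0}\cdot\dd\bW$ on $[0,T)$. This extends to $T$, since $N$ is continuous there and $\langle N\rangle_T<\infty$. Hence (b) gives $Z^{\theta_0}=M/M_0$, which proves $\theta_0\in\mcD$ and \eqref{eq:rn}.

By \eqref{eq:mean} and $L_0(T,\cdot)=0$, it follows that
\[
\log\frac{Z^{\theta_0}_T}{Z^{\theta_0}_t}=L_0(t,X_t)+\sum_k\pi_k\log\frac{Z^{(k)}_T}{Z^{(k)}_t}.
\]
Subtracting both sides from $\log(Z^\theta_T/Z^\theta_t)$ and rearranging, we obtain
\begin{equation}\label{eq:path}
\sum_k\pi_k\,\ell_t(\theta,\mu^{(k)})=L_0(t,X_t)+\ell_t(\theta,\theta_0).
\end{equation}
Apply $\E^{\Q[\theta]}_{t,x}$. Lemma~\ref{lem:entropy} replaces each $\ell_t$ by $D_t$, and the result is \eqref{eq:gap}.

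The last term of \eqref{eq:gap} is non-negative and vanishes at $\theta=\theta_0$. So if $\theta_0\in\A$, it is optimal and $L_0$ is the value function. At $t=0$, the left side of \eqref{eq:gap} is $\sum_k\pi_k\mcH[\Q[\theta]\,\|\,\P^{(k)}]$ by Lemma~\ref{lem:entropy}, and the last term vanishes only if $\theta=\theta_0$ $\dd t\otimes\dd\P$-a.e. Thus $\Q[\theta_0]$ is the unique barycentre.
\end{proof}

\begin{remark}[Hypotheses]
The bound $|L_0(t,x)|\le C(1+|x|^2)$ assumed in \cite{JP} was not used, and \eqref{eq:adm} served only to place $\theta_0$ in $\A$. The second condition in \eqref{eq:adm} is automatic for $\theta_0$: the density \eqref{eq:rn} is bounded, and $\sup_t|X_t|^2$ is $\bQ$-integrable under Assumption~\ref{asm:coef}.
\end{remark}

\section{The barycentre with beliefs}\label{sec:beliefs}

We now let $\eta$ be arbitrary. The constraint terms enter \eqref{eq:path} as one additional summand.

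\subsection{Optimal model}

The following statement contains Theorem 4.2 and Proposition 4.3 of \cite{JP}, again without the growth hypothesis. The exponential moment required of $\eta$ there amounts to the finiteness of $L_\eta(0,x_0)$.

\begin{theorem}[Drift, Density, and Value with Beliefs]\label{thm:beliefs}
Let Assumptions \ref{asm:coef} and \ref{asm:comp} hold, let $\eta\in\R^2$, and suppose that
\[
L_\eta(t,x):=-\log\E^{\bQ}_{t,x}\Big[e^{-\int_t^T\varsigma_u\,\dd u-G^\eta_t}\Big]
\]
belongs to $\mcC$. Then the process $\theta_{\eta,t}:=\bmu_t-\Sigma_t\nabla_xL_\eta(t,X_t)$, $t<T$, lies in $\mcD$, and
\begin{equation}\label{eq:rn-eta}
\frac{\dd\Q[\theta_\eta]}{\dd\bQ}=\frac{e^{-\int_0^T\varsigma_u\,\dd u-G^\eta_0}}{\E^{\bQ}\big[e^{-\int_0^T\varsigma_u\,\dd u-G^\eta_0}\big]}\,.
\end{equation}
For every $\theta\in\A$, the Lagrangian is well defined in $(-\infty,\infty]$ and
\begin{equation}\label{eq:gap-eta}
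L_\eta[\theta](t,x)\ \ge\ L_\eta(t,x)+\E^{\Q[\theta]}_{t,x}\big[D_t(\theta,\theta_\eta)\big],
\end{equation}
with equality if $G^\eta_t$ is $\Q[\theta]$-integrable. If, moreover, $\theta_\eta$ satisfies \eqref{eq:adm} and
\begin{equation}\label{eq:int}
\E^{\Q[\theta_\eta]}\Big[|f(X_T)|+\int_0^T|g_u|\,\dd u\Big]<\infty,
\end{equation}
then $\theta_\eta$ is admissible and optimal, $L_\eta$ is the value function, and $\Q[\theta_\eta]$ is the only measure that attains it at $(0,x_0)$.
\end{theorem}

\begin{proof}
By (a),
\[
M_t:=\exp\Big(-\int_0^t(\varsigma_u+\eta_0g_u)\,\dd u-L_\eta(t,X_t)\Big)
=\E^{\bQ}\Big[e^{-\int_0^T\varsigma_u\,\dd u-G^\eta_0}\,\Big|\,\F_t\Big]
\]
is a strictly positive continuous martingale. As before, the local martingale part of $\log M$ is $-\int\lambda^{\theta_\eta}\cdot\dd\bW$, so (b) gives $Z^{\theta_\eta}=M/M_0$. This proves $\theta_\eta\in\mcD$ and \eqref{eq:rn-eta}. Since $L_\eta(T,\cdot)=\eta_1f$, identity \eqref{eq:path} becomes
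\begin{equation}\label{eq:path-eta}
\sum_k\pi_k\,\ell_t(\theta,\mu^{(k)})+G^\eta_t=L_\eta(t,X_t)+\ell_t(\theta,\theta_\eta),\qquad\theta\in\mcD .
\end{equation}
If $G^\eta_t$ is $\Q[\theta]$-integrable, Lemma~\ref{lem:entropy} turns this into \eqref{eq:gap-eta} with equality.

For an arbitrary $\theta\in\A$, let $U:=\int\lambda^\theta\cdot\dd W^\theta$. By \eqref{eq:ell} and \eqref{eq:path-eta},
\[
\sum_k\pi_k\,D_t(\theta,\mu^{(k)})+G^\eta_t=L_\eta(t,X_t)+\ell_t(\theta,\theta_\eta)+(U_T-U_t).
\]
By Lemma~\ref{lem:entropy}, the Lagrangian is well defined and \eqref{eq:gap-eta} holds once $U$ is shown to be a $\Q[\theta]$-submartingale. For this we read Novikov's condition under the changed measure, in the spirit of \cite{Ruf}. Since $Z^\theta e^U=\exp(\frac12\int|\lambda^\theta|^2\,\dd u)$, condition \eqref{eq:adm} gives a constant $c$ with $\E^{\Q[\theta]}[e^{U_\tau}]\le c$ for all stopping times $\tau\le T$. Stopping when $U$ reaches $a>0$ yields $\Q[\theta](\sup_sU_s\ge a)\le c\,e^{-a}$. The local martingale $U$ is therefore bounded above by an integrable random variable, and so is a submartingale by Fatou's lemma.

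Finally, under \eqref{eq:adm} and \eqref{eq:int}, we have $\theta_\eta\in\A$, and the equality case gives $L_\eta[\theta_\eta]=L_\eta$. By \eqref{eq:gap-eta} no admissible drift does better, and one that does as well at $(0,x_0)$ equals $\theta_\eta$ $\dd t\otimes\dd\P$-a.e.
\end{proof}

\subsection{Binding the constraints}

Let $\Qb$ be the measure whose $\bQ$-density is the right side of \eqref{eq:rn}, and set $\kappa(\eta):=\log\E^{\Qb}[e^{-G^\eta_0}]$. Identity \eqref{eq:path-eta} also yields Propositions 4.4 and 4.5 of \cite{JP}.

\begin{proposition}[Constrained barycentre]
Suppose that $\kappa$ is finite near a point $\eta^*$ with $\nabla\kappa(\eta^*)=0$, and that all hypotheses of Theorem~\ref{thm:beliefs}, including \eqref{eq:adm} and \eqref{eq:int}, hold at $\eta^*$. Then $\Q^*:=\Q[\theta_{\eta^*}]$ is the unique measure that solves \eqref{opt:P}. It is also the unique minimiser of $\mcH[\Q\,\|\,\Qb]$ among the measures $\Q=\Q[\theta]$, $\theta\in\mcD$, that meet the constraints.
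\end{proposition}

\begin{proof}
By \eqref{eq:rn-eta}, $\dd\Q^*/\dd\Qb=\exp(-G^{\eta^*}_0-\kappa(\eta^*))$. A Laplace transform may be differentiated under the expectation in the interior of its domain, so $\nabla\kappa(\eta^*)=0$ says that $\Q^*$ meets the constraints. If $\Q=\Q[\theta]$ meets them, then $\E^\Q[G^{\eta^*}_0]=0$. Hence \eqref{eq:path-eta} at $t=0$, and the density just computed, give
\[
\sum_k\pi_k\,\mcH[\Q\,\|\,\P^{(k)}]=L_{\eta^*}(0,x_0)+\mcH[\Q\,\|\,\Q^*],
\qquad
\mcH[\Q\,\|\,\Qb]=-\kappa(\eta^*)+\mcH[\Q\,\|\,\Q^*].
\]
By Lemma~\ref{lem:entropy}, both right sides are minimal exactly at $\Q=\Q^*$.
\end{proof}

\section{Conclusions}

When the candidate value function is smooth, the Markov property and the Brownian term of It\^o's formula identify the density process of the candidate drift. In the pure case, the weighted log-likelihood ratio of any model against the experts then differs from its log-likelihood ratio against the candidate by exactly $L_0(t,X_t)$; with beliefs, the constraint terms are added. Under the integrability conditions of \cite{JP}, optimality, the value function, and uniqueness follow on taking expectations.

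\end{document}
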